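# Sharp Thresholds for Probabilistic Rule Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

When probabilistic rules contradict one another, a distribution can follow only some of them. Yu, Li and Varshney choose the rules and the distribution together in a bi-convex problem, penalizing the rule weights by a group elastic net of strength $\lambda_w$ and blending factor $\alpha$. Their main theorem guarantees that rules are kept or dropped as wholes when $\lambda_w>1/\alpha$. We determine exactly which hyperparameters give this guarantee. It holds for all rule systems if and only if $\alpha\lambda_w\ge1$, or the distribution is unpenalized and $\alpha\ge4/5$. In the second case it covers the entire solution path. We also give a version for penalized distributions and find exact thresholds for rules of bounded size. Finally, for $2/3\le\alpha<1$ and an explicit range of the other hyperparameters, every solution selects a largest consistent set of rules. This was previously known only if the selection is assumed to be consistent. The constant $2/3$ is optimal as well.

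## 1 Introduction

A *rule* describes a distribution coarsely: it partitions the sample space and prescribes the mass of each cell. Rules of this kind serve as readable summaries of data, notably in music [1–3]. Summaries collected in different contexts may disagree, and one must then decide which to keep. Yu, Li and Varshney [1] make this decision by optimization. Every cell of every rule receives a weight, and the weights are fitted jointly with the distribution under a penalty that combines the group lasso [4] with the elastic net [5].

Two questions decide whether the output can be read as a choice of rules. The first is *selectivity*: is each rule either kept in full or discarded in full? Theorem 1 of [1] says so for $\lambda_w>1/\alpha$, and adds that the weights approach uniformity as $\lambda_w\to\infty$. It leaves open the small values of $\lambda_w$, where accuracy matters most. The second is *recovery*: do the kept rules form a largest consistent set? Theorem 2 of [1] shows that a consistent selection must be a largest one, but gives no condition under which the selection is consistent. We know of no later improvement of either theorem.

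Fitting weights together with a model is familiar from robust estimation [6] and self-paced learning [7], where eliminating the weights is known to produce a truncated loss; see [8] for a recent general framework. Finding a largest consistent set is a maximum feasible subsystem problem [9], for which other penalty and bi-convex formulations exist [10, 11]. These works treat different objectives. Here the behavior is governed by the interaction of a group penalty with a simplex constraint.

The main contribution of this paper is a sharp answer to both questions. Selectivity along the whole path begins at $\alpha=4/5$, which happens to be the value chosen empirically in [1]. Recovery begins at $\alpha=2/3$. Both constants come from bounding the multiplier of the simplex constraint by the optimal value. Above $4/5$, the multiplier is too small to support a rule that has lost one cell. Above $2/3$, it is too small to support a rule that has lost two, and two distributions cannot differ in only one cell.

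## 2 The Formalism: Rules, Weights, and Consistency

**Rule System** We work in the setting of [1]. A rule on $n$ points is a pair $(A^{(r)},b^{(r)})$, where $A^{(r)}\in\{0,1\}^{m_r\times n}$ is the incidence matrix of a partition into $m_r$ nonempty cells and $b^{(r)}$ lies in the probability simplex $\Delta^{m_r}$. A distribution $p\in\Delta^n$ *realizes* the rule if $A^{(r)}p=b^{(r)}$. Stacking $K$ rules gives a system $(A,b)$ with $m=\sum_r m_r$ rows, called *components*. The components of rule $r$ are indexed by $g_r$, and $m_r$ is its *size*. Rules may repeat.

**The Bi-Convex Problem** Let $\lambda_p\ge0$, $\lambda_w>0$ and $\alpha\in[0,1]$, and write
$$\tau=\alpha\lambda_w,\qquad \mu=(1-\alpha)\lambda_w .$$
With errors $e_i=(Ap-b)_i^2\in[0,1]$, put
$$G(p,w)=e^\top w+\tau\sum_{r=1}^K\sqrt{m_r}\,\|w_{g_r}\|_2+\mu\|w\|_2^2. \tag{1}$$
The problem of [1] is
$$\text{minimize}\quad F(p,w)=G(p,w)+\lambda_pP_p(p)\qquad\text{subject to}\quad p\in\Delta^n,\ w\in\Delta^m. \tag{2}$$
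Here $P_p(p)\in(0,1]$ is the sum of the squared masses that $p$ gives to the classes of identical columns of $A$. A *solution* is a global minimizer.

**Selectivity and Recovery** A rule is *active* if $w_{g_r}\ne0$. The weight $w$ is *group selective* if every component of every active rule has positive weight. A set $C$ of rules is *consistent* if one distribution realizes all of them. Its size is $\sum_{r\in C}m_r$, and $u_C$ denotes the uniform weight on its components.

A system has *type* $(s,M)$ if its largest rule has size $s$ and its largest consistent set has size $M$. Each single rule is consistent, so $M\ge s$. We exclude the trivial case $s=1$. *Recovery holds* if, in every solution, the weight is group selective and the active rules form a consistent set of size $M$. The *consistency gap* is
$$\gamma=\min_{S\text{ inconsistent}}\ \min_{p\in\Delta^n}\ \max_{r\in S}\|A^{(r)}p-b^{(r)}\|_2^2 .$$
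It is positive by compactness, and infinite if the whole system is consistent.

## 3 Exact Conditions for Selectivity and Recovery

This section states four theorems, which are proved in the supplementary material. They use the quantities
$$\theta_s=\sqrt{1-\frac1s}\left(1-\frac1{(s-1)^2}\right),\qquad \eta_s=\sqrt{1-\frac2s},\qquad \epsilon=\frac{\mu}{M}+\lambda_p,\qquad \bar\nu=\tau+2\epsilon, \tag{3}$$
and the critical blending factors
$$\alpha_{\rm sel}(s,M)=\frac{2\theta_s}{2\theta_s+M(1-\theta_s)},\qquad \alpha_{\rm rec}(s,M)=\frac{2\eta_s}{2\eta_s+M(1-\eta_s)}. \tag{4}$$
For $M=s\to\infty$, these tend to $4/5$ and $2/3$, respectively.

**Selectivity** We first give a sufficient condition and then its converses.

**Theorem 1.** *Let $(p^\star,w^\star)$ solve problem (2) for a system of type $(s,M)$.*

*(1) The weight $w^\star$ is group selective if*
$$\tau>\theta_s\min\{1,\bar\nu\}, \tag{5}$$
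*and equality in (5) suffices when $\alpha<1$. In particular, $w^\star$ is group selective if $\alpha\lambda_w\ge1$, or if*
$$\left(5\alpha-4+\frac{2\alpha}{s}\right)\lambda_w\ \ge\ 4s\lambda_p. \tag{6}$$

*(2) If $\alpha<1$, then for every rule $r$,*
$$1-\frac{m}{m_r\,\mu}\ \le\ \frac{\|w^\star_{g_r}\|_2}{\sqrt{m_r}/m}\ \le\ 1+\frac{2K}{\mu}.$$

**Theorem 2.** *(1) Fix $\lambda_p\ge0$, $\lambda_w>0$ and $\alpha\in[0,1]$. All solutions for all rule systems are group selective if and only if*
$$\alpha\lambda_w\ge1\qquad\text{or}\qquad\big(\lambda_p=0\ \text{ and }\ \alpha\ge4/5\big).$$

*(2) Fix $s\ge3$, $\lambda_w>0$ and $\alpha\in(0,1)$. All solutions are group selective, for all systems with largest rule size $s$ and all $\lambda_p>0$, if and only if $\lambda_w\ge\theta_s/\alpha$.*

*(3) Fix $s\ge3$, an even $M\ge s$, $\alpha\in(0,1)$ and $\lambda_p=0$. All solutions are group selective, for all systems of type $(s,M)$ and all $\lambda_w>0$, if and only if $\alpha\ge\alpha_{\rm sel}(s,M)$.*

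Since $\theta_s<1$, Thm. 1(1) contains the condition $\lambda_w>1/\alpha$ of [1]. The larger gain comes from (6). For $\alpha\ge4/5$, the threshold on $\lambda_w$ is proportional to $\lambda_p$, which in [1] is meant to be small and serves to make the realization unique. Thm. 2(1) shows that the dependence on $s$ cannot be removed when $\lambda_p>0$. Thm. 1(2) turns the limit $\|w^\star_{g_r}\|_2\to\sqrt{m_r}/m$ of [1] into an explicit $O(1/\lambda_w)$ bound.

**Recovery** The next two theorems assume nothing about the solution itself.

**Theorem 3.** *Let $\alpha\in(0,1)$ and $0\le\lambda_p\le\mu/M^2$. Recovery holds under either of the following conditions:*

*(a) $\theta_s\bar\nu\le\tau$ and $4s\epsilon\le\gamma$;*

*(b) $\eta_s\bar\nu\le\tau$ and $4s^2\epsilon\le\gamma$.*

*If in addition $\lambda_p=0$, the solutions are exactly the pairs $(p,u_C)$ in which $C$ is a consistent set of size $M$ and $p$ realizes $C$.*

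**Theorem 4.** *Let $\lambda_p=0$ and $\alpha\in(0,1)$.*

*(1) If $\alpha\ge4/5$, recovery holds whenever $(1-\alpha)\lambda_w\le\gamma/4$. There is a system for which it fails whenever $(1-\alpha)\lambda_w>2\gamma$.*

*(2) If $2/3\le\alpha<4/5$, recovery holds whenever $(1-\alpha)\lambda_w\le\gamma/(4s)$. For every sufficiently large even $s$, there is a system of type $(s,s)$ with $\gamma\ge1/4$ for which it fails whenever $\lambda_w\ge3/((4-5\alpha)s)$.*

*(3) If $\alpha<2/3$, there is a system for which recovery fails at every $\lambda_w>0$. More precisely, let $s\ge3$ and let $M\ge s$ be even. Every system of type $(s,M)$ admits a $\lambda_w$ at which recovery holds if and only if $\alpha\ge\alpha_{\rm rec}(s,M)$.*

There are thus three regimes. From $4/5$ upward, the guaranteed range of $\lambda_w$ depends on the system only through its gap. Between $2/3$ and $4/5$, this range shrinks like $1/s$. Below $2/3$, it can be empty.

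## 4 Guarantees for the Alternating Solver

The theorems concern global solutions. Maximum feasible subsystem problems are NP-hard [9], and Thm. 3 lets us prove the same for problem (2).

**Proposition 1.** *Fix rational $\alpha\in(0,1)$ and $\lambda_w>0$, and let $\lambda_p=0$. Finding the active rules of a solution of (2) is NP-hard, even when all rules have size 3.*

Selectivity, however, needs only a suitable starting point.

**Proposition 2.** *Let $p^0$ realize a consistent set $C_0$ of size $M_0\ge s$. Let $(p,w)$ be a feasible pair such that $F(p,w)\le F(p^0,u_{C_0})$ and $w$ minimizes $F(p,\cdot)$. Then Thm. 1(1) holds for $w$, with $M_0$ in place of $M$.*

One can take $C_0$ to consist of a single largest rule, and obtain $p^0$ by spreading each prescribed mass over its cell. The alternating minimization of [1] never increases $F$. Started from $(p^0,u_{C_0})$, it therefore produces a group selective weight after every exact $w$-update, provided that (6) holds.

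## 5 Extremal and Artificial Rule Sets

### 5.1 An Extremal Rule Set

One family gives most of the converses. For $s\ge3$, even $M\ge s$ and $t\in(0,1]$, let $R(s,M,t)$ be the following system on $\{1,\dots,s\}$.

- There is one *fine* rule. Its cells are the singletons, with masses $\left(t,\frac{1-t}{s-1},\dots,\frac{1-t}{s-1}\right)$.
- There are $M/2$ *coarse* rules. Each has cells $\{1\}$ and $\{2,\dots,s\}$, with masses $(0,1)$.

The coarse rules agree with each other, and each contradicts the fine rule. The system therefore has type $(s,M)$. When $\alpha$ is too small, it is profitable to follow the coarse rules and also place some weight on those cells of the fine rule that remain nearly correct.

### 5.2 The Artificial Rule Sets of [1]

The two artificial systems of [1] have known types, so (4) can be evaluated.

| System | $(s,M)$ | $\alpha_{\rm sel}$ | $\alpha_{\rm rec}$ |
|---|---|---|---|
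| Case A1 | $(80,130)$ | $\approx0.704$ | $\approx0.547$ |
| Case A2 | $(70,130)$ | $\approx0.674$ | $\approx0.513$ |

The choice $\alpha=0.8$ made there exceeds all four values. Losses of selectivity at small $\lambda_w$ are nevertheless reported in [1]. By Thm. 1, such a loss at $\alpha=0.8$ means either that $\lambda_p>0.4\lambda_w/s^2$ or that the computed point is not a global solution.

## 6 Discussion

**Origin of the Ingredients** Lemma 1 below is the standard group soft-thresholding calculation [4, 12], with one extra multiplier. The value of the penalty at $u_C$ was computed in [1], and measuring a support by a quadratic form on the simplex goes back to Motzkin and Straus [13]. The proof of Thm. 3 uses the truncated-loss viewpoint of [6, 7]. What we add is the comparison of the multiplier with the optimal value, the sharp inequality of Lemma 2, and the matching examples.

**Large Consistent Sets** Both factors in (4) tend to zero as $M/s\to\infty$. The constants $4/5$ and $2/3$ describe the worst case, in which a single rule is as large as the best consistent set.

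**What Remains Open** We do not determine the exact boundary of selectivity when $s$, $M$ and all three hyperparameters are fixed at once. The converses for a fixed type are proved only for even $M$, although the sufficient conditions hold for all $M$.

# Supplementary Material

## 1 Proofs of Main Theorems

By the Cauchy–Schwarz inequality, every feasible pair satisfies
$$G(p,w)\ \ge\ e^\top w+\tau+\mu\|w\|_2^2\ \ge\ \tau+\frac{\mu}{|\operatorname{supp}w|}. \tag{7}$$
If $p$ realizes a consistent set $C$ of size $M$, then $G(p,u_C)=\tau+\mu/M$. Since $0\le P_p\le1$, every solution satisfies
$$G(p^\star,w^\star)\le F(p^\star,w^\star)\le\tau+\epsilon. \tag{8}$$
For a given $p$, define the *score* of rule $r$ at $c\in\mathbb R$ by
$$H_r(c)=\Big(\frac1{m_r}\sum_{i\in g_r}(c-e_i)_+^2\Big)^{1/2}.$$
It is continuous in $(p,c)$ and nondecreasing in $c$. We begin with three lemmas.

**Lemma 1.** *Fix $p$, let $w$ minimize $G(p,\cdot)$ over $\Delta^m$, and define its level $\nu=G(p,w)+\mu\|w\|_2^2$.*

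*(a) We have $w_i>0$ if and only if $i$ belongs to an active rule and $e_i<\nu$.*

*(b) Active rules satisfy $H_r(\nu)=\tau+2\mu\|w_{g_r}\|_2/\sqrt{m_r}$. Inactive rules satisfy $H_r(\nu)\le\tau$.*

*(c) We have $0<\tau+2\mu/m\le\nu\le2G(p,w)-\tau$. At a solution of (2), $\nu\le\bar\nu$.*

*(d) If $\mu>0$, then $G(p,w)\ge c-\frac1{4\mu}\sum_r m_r(H_r(c)-\tau)_+^2$ for every $c\in\mathbb R$.*

*Proof of Lemma 1.* The objective is finite and convex, and the constraints are polyhedral. Hence there is a multiplier $\nu'$ such that $w$ minimizes $G(p,v)-\nu'\mathbf 1^\top v$ over $v\succeq0$. This problem separates over the rules.

For an active rule, put $a_r=\tau\sqrt{m_r}/\|w_{g_r}\|_2+2\mu>0$. The first-order condition is $e_i-\nu'+a_rw_i\ge0$, with equality when $w_i>0$. Equivalently,
$$(\nu'-e_i)_+=a_rw_i,\qquad i\in g_r. \tag{9}$$
Multiplying the first-order conditions by $w_i$ and summing over all active rules gives $\nu'=G(p,w)+\mu\|w\|_2^2=\nu$. So (9) proves (a), and taking norms in (9) proves the first claim of (b).

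For an inactive rule, the derivative in the direction $v=(\nu\mathbf 1-e_{g_r})_+$ is $-\|v\|_2^2+\tau\sqrt{m_r}\|v\|_2$. It must be nonnegative, so $H_r(\nu)\le\tau$.

Part (c) follows from $\mu/m\le\mu\|w\|_2^2\le G(p,w)-\tau$ and (8). For (d), put $x_r=\|w_{g_r}\|_2$. By Cauchy–Schwarz,
$$G(p,w)-c\ \ge\ \sum_r\Big(\mu x_r^2-\sqrt{m_r}\,(H_r(c)-\tau)\,x_r\Big).$$
Minimizing each term over $x_r\ge0$ gives the claim. $\square$

The second lemma exploits the fact that the residuals of a rule sum to zero. For $j\ge2$ and $z\ge0$, let
$$\phi(x)=(1-x^2)_+^2,\qquad h_j(z)=\left(\frac{\phi(z)+(j-1)\,\phi\big(z/(j-1)\big)}{j}\right)^{1/2}.$$
Note that $h_j(1)=\theta_j$, which increases with $j$.

**Lemma 2.** *Let $c>0$.*

*(a) If $z\in(0,1]$ and some component of rule $r$ has $e_i\ge cz^2$, then $m_r\ge2$ and $H_r(c)\le c\,h_{m_r}(z)$. In particular, if some component has $e_i\ge c$, then $H_r(c)\le\theta_sc$.*

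*(b) If two components of rule $r$ have $e_i\ge c$, then $H_r(c)\le\eta_sc$.*

*Proof of Lemma 2.* In (b), two terms in the score vanish and the others are at most $c^2$, which proves the claim.

For (a), put $d=(A^{(r)}p-b^{(r)})/\sqrt c$. Then $\sum_id_i=0$ and $H_r(c)^2=\frac{c^2}{m_r}\sum_i\phi(d_i)$. Relabel so that $|d_1|\ge z$. Then $\phi(d_1)\le\phi(z)$, and the other $k=m_r-1$ coordinates have absolute values summing to at least $z$. In particular, $k\ge1$. Since $\phi(x)$ is nonincreasing in $|x|$, it suffices to prove
$$\sum_{i=1}^k\phi(x_i)\le k\,\phi(a)\qquad\text{whenever } x_i\ge0,\ \ \sum_{i=1}^kx_i=z,\ \ a=z/k.$$
This is trivial for $k=1$. For $k=2$, write $x_{1,2}=a\pm v$ with $0\le v\le a\le1/2$. Then
$$\phi(x_1)+\phi(x_2)-2\phi(a)=v^2(12a^2+2v^2-4)\le0.$$
For $k\ge3$ we have $a\le1/3$, and for all $x\in[0,1]$,
$$\phi(x)-\phi(a)-\phi'(a)(x-a)=(x-a)^2(x^2+2ax+3a^2-2)\le0.$$
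Summing over $x=x_1,\dots,x_k$ completes the proof. $\square$

**Lemma 3.** *Consider $R(s,M,t)$ with $\lambda_p=0$ and $\mu>0$, and put $k=s-1$. Suppose that*
$$\sqrt{k/s}\,\big(\bar\nu-t^2/k^2\big)>\tau\qquad\text{or}\qquad\eta_s\bar\nu>\tau. \tag{10}$$
*Then every solution activates the fine rule and at least one coarse rule. It also satisfies*
$$G(p^\star,w^\star)<\tau+\mu/M,\qquad \nu<\bar\nu,\qquad (p_1^\star)^2<\bar\nu-\tau .$$

*Proof of Lemma 3.* Obtain $p$ from the masses of the fine rule by adding $(-t,t/k,\dots,t/k)$ in the first case of (10), and $(-t,t,0,\dots,0)$ in the second. Then $p$ realizes the set $C$ of coarse rules, and the fine rule has score greater than $\tau$ at $\bar\nu$.

If $u_C$ minimized $G(p,\cdot)$, its level would be $\tau+2\mu/M=\bar\nu$, and the inactive fine rule would violate Lemma 1(b). Hence the optimal value is less than $G(p,u_C)=\tau+\mu/M$. Lemma 1(c) then gives $\nu<\bar\nu$.

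By (7), the support of $w^\star$ has more than $M\ge s$ components, so both kinds of rule are active. Both errors of a coarse rule equal $(p_1^\star)^2$. Applying Lemma 1(b) to an active coarse rule gives $\nu-(p_1^\star)^2>\tau$. $\square$

For $R(s,s,1)$, the first condition in (10) reads
$$\lambda_w\beta_s>\frac1{(s-1)^2},\quad\text{where}\quad \beta_s=\alpha+\frac{2(1-\alpha)}s-\alpha\sqrt{\frac s{s-1}}=\frac{4-5\alpha}{2s}+O(s^{-2}). \tag{11}$$

*Proof of Theorem 1.* **Part (1).** Suppose that an active rule $r$ has a component $i$ of weight zero. By Lemma 1(a), $\nu\le e_i\le1$. By Lemma 1(c), $0<\nu\le\bar\nu$. Lemmas 1(b) and 2(a) now give
$$\tau\ \le\ H_r(\nu)\ \le\ \theta_s\nu\ \le\ \theta_s\min\{1,\bar\nu\},$$
and the first inequality is strict when $\mu>0$. This proves the claims about (5).

If $\tau\ge1$, then (5) holds because $\theta_s<1$. Condition (6) forces $\tau>0$ and is equivalent to
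$$\tau+\frac{2\mu}s+2\lambda_p\le\tau\Big(1+\frac1{2s}+\frac1{s^2}\Big).$$
The left side is at least $\bar\nu$, since $M\ge s$. We have $\theta_2=0$, and for $s\ge3$,
$$\frac1{\theta_s}\ge\Big(1+\frac1{2s}\Big)\Big(1+\frac1{s^2}\Big)>1+\frac1{2s}+\frac1{s^2}.$$
Thus (6) implies $\theta_s\bar\nu<\tau$, and hence (5).

**Part (2).** Lemma 1(b) gives
$$\frac{\|w^\star_{g_r}\|_2}{\sqrt{m_r}/m}=\frac m{2\mu}\big(H_r(\nu)-\tau\big)_+ .$$
The errors of any rule sum to at most 2. Since a root mean square is at least the mean, Lemma 1(c) yields
$$H_r(\nu)\ge\nu-\frac2{m_r}\ge\tau+\frac{2\mu}m-\frac2{m_r}.$$
Comparing $w^\star$ with the uniform weight on all $m$ components gives $G(p^\star,w^\star)\le\tau+(\mu+2K)/m$. Hence
$$H_r(\nu)\le\nu\le\tau+\frac{2\mu+4K}m.$$
Substitution proves both bounds. $\square$

*Remark.* The limit in part (2) can fail at $\alpha=1$. Take two rules on two points, with masses $(1,0)$ and $(0,1)$. Minimizing over $w$ leaves $\tau+\min\{p_1^2,p_2^2\}+\lambda_p\|p\|_2^2$, which is not minimized at $p_1=p_2$. So exactly one rule is active at every $\lambda_w$.

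*Proof of Theorem 2.* For $\lambda_p=0$, the inequality $\theta_s\bar\nu\le\tau$ is equivalent to $\alpha\ge\alpha_{\rm sel}(s,M)$. Sufficiency in all three parts therefore follows from Thm. 1(1). We prove necessity, writing $k=s-1$ throughout.

**Part (1).** First let $\tau<1$, $\lambda_p=0$ and $\alpha<4/5$. By (11), Lemma 3 applies to $R(s,s,1)$ for all large even $s$. The fine rule is then active, and $(p_1^\star)^2<2\mu/s$. Its first error $(1-p_1^\star)^2$ tends to 1 as $s\to\infty$, while $\nu<\tau+2\mu/s\to\tau$. By Lemma 1(a), its first weight is zero for large $s$.

Now let $\tau<1$ and $\lambda_p>0$. Take a single rule on $s$ points, with singleton cells and masses $(1,0,\dots,0)$. Choosing both $p$ and $w$ uniform on $\{2,\dots,s\}$ gives
$$F=\frac1{k^2}+\tau\sqrt{\frac sk}+\frac{\mu+\lambda_p}k=\tau+O(1/s).$$
At a solution, (7) gives $\lambda_p(p_1^\star)^2=O(1/s)$, and Lemma 1(c) gives $\nu\le\tau+O(1/s)$. For large $s$ the first error again exceeds $\nu$. So the only rule is active and has a zero weight.

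**Part (2).** Let $\tau<\theta_s$. Take a space of $n=1+kL$ points, consisting of a point $x_0$ and $k$ blocks of $L$ points each. The system has two kinds of rule.

- There are $J$ copies of a *large* rule. Its cells are $\{x_0\}$ and the blocks, with masses $(1,0,\dots,0)$.
- For each point $x$, there is a binary rule with cells $\{x\}$ and its complement, and masses $(1,0)$.

Put $z=1-1/n$, and choose $L$ so that $\theta_sz^2>\tau$. At the uniform distribution $\bar p$, each binary rule has residual $(-z,z)$, and each large rule has residual $(-z,z/k,\dots,z/k)$. A large rule therefore has $H_r(z^2)=\theta_sz^2>\tau$.

By continuity, we can choose $c\in(0,z^2)$ and then $J$ so that the following hold for all $p$ near $\bar p$:

(i) each large rule has $H_r(c)>\tau+2\mu/J$;

(ii) the first error of each large rule, and both errors of each binary rule, exceed $c$.

The binary rules make the columns of $A$ distinct, so $P_p(p)=\|p\|_2^2=1/n+\|p-\bar p\|_2^2$. Comparing $(p^\star,w^\star)$ with $(\bar p,w^\star)$ gives $\lambda_p\|p^\star-\bar p\|_2^2\le1$. Hence (i) and (ii) hold at $p^\star$ when $\lambda_p$ is large.

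If $\nu\ge c$, then (i) and Lemma 1(b) give $\|w^\star_{g_r}\|_2>1/J$ for all $J$ large rules. This is impossible on the simplex, so $\nu<c$. All components listed in (ii) then have weight zero. Some rule is active, and every rule contains such a component. Thus $w^\star$ is not group selective.

**Part (3).** Let $0<\alpha<\alpha_{\rm sel}(s,M)$. The ratio $\sigma=\tau/\bar\nu$ lies in $(0,\theta_s)$ and does not depend on $\lambda_w$. Write $h=h_s$. On $[1,k]$ we have $h(z)=\sqrt{k/s}\,(1-z^2/k^2)$, which decreases strictly from $\theta_s$ to 0. Let $T_0\in(1,k)$ satisfy $h(T_0)=\sigma$.

The function $y\mapsto h(\sqrt y)$ is convex, being the Euclidean norm of a vector of nonnegative convex functions. Since $h(0)=1$,
$$h(z)-\sigma\le(1-\sigma)\big(1-z^2/T_0^2\big),\qquad 0\le z\le T_0. \tag{12}$$
Comparing a root mean square with the mean gives $h(z)\ge1-z^2/k$. Hence $1-\sigma\le T_0^2/k\le T_0^2/2$. Define
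$$\Phi_T(z)=\Big(1-\frac{(T-z)^2}{1-\sigma}\Big)_+^2+\Big(1-\frac{z^2}{T_0^2}\Big)^2 .$$
For $z\in(0,1]$, put $x=1-z/T_0\in(0,1)$. Then
$$\Phi_{T_0}(z)\le(1-2x^2)_+^2+(2x-x^2)^2<1 .$$
The last inequality is clear if $2x^2\ge1$. Otherwise its left side equals $1-x^3(4-5x)$, and $x<4/5$.

Let $z_0=1-\sqrt{1-\sigma}>0$. By compactness, there is $T\in(1,T_0)$ with $\Phi_T<1$ on $[z_0,1]$. Take any $\lambda_w$ small enough that $\bar\nu\le1/k^2$, and consider $R(s,M,t)$ with $t=T\sqrt{\bar\nu}\le1$. Lemma 3 applies, because
$$\sqrt{k/s}\,(\bar\nu-t^2/k^2)=\bar\nu\,h(T)>\bar\nu\sigma=\tau.$$

Suppose that a solution is group selective, and put $z=T-p_1^\star/\sqrt{\bar\nu}$. Lemma 3 gives $z>z_0$. The fine rule is active and its first error is $\bar\nu z^2$. Lemma 1(a) therefore gives $\bar\nu z^2<\nu<\bar\nu$, so $z<1$.

By Lemma 2(a) and (12), the fine rule satisfies
$$(H_r(\bar\nu)-\tau)_+\le(\bar\nu-\tau)\big(1-z^2/T_0^2\big).$$
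Each coarse rule satisfies
$$(H_r(\bar\nu)-\tau)_+=(\bar\nu-\tau)\Big(1-\frac{(T-z)^2}{1-\sigma}\Big)_+ .$$
Apply Lemma 1(d) with $c=\bar\nu$, using $s\le M$ and $\bar\nu-\tau=2\mu/M$:
$$G(p^\star,w^\star)\ \ge\ \bar\nu-\frac{M(\bar\nu-\tau)^2}{4\mu}\,\Phi_T(z)\ >\ \bar\nu-\frac\mu M=\tau+\frac\mu M .$$
This contradicts Lemma 3, so no solution is group selective. $\square$

*Proof of Theorem 3.* Let rule $r$ be active in a solution. Since $\mu>0$, Lemma 1 gives $H_r(\bar\nu)\ge H_r(\nu)>\tau$. Using $(\bar\nu-e_i)_+^2\le\bar\nu\,(\bar\nu-\min\{e_i,\bar\nu\})$, we obtain
$$\sum_{i\in g_r}\min\{e_i,\bar\nu\}\ <\ m_r\,\frac{\bar\nu^2-\tau^2}{\bar\nu}\ \le\ 2m_r(\bar\nu-\tau)\ \le\ 4s\epsilon. \tag{13}$$

Under (a), Lemma 2(a) shows that no error of rule $r$ reaches $\bar\nu$. So (13) gives $\sum_{i\in g_r}e_i<4s\epsilon\le\gamma$.

Under (b), Lemma 2(b) shows that at most one error reaches $\bar\nu$. Remove a largest error, and let $E$ be the sum of the remaining ones. Then $E<4s\epsilon$ by (13). The residuals sum to zero, so the removed error is at most $(m_r-1)E$ by Cauchy–Schwarz. Hence $\sum_{i\in g_r}e_i\le sE<4s^2\epsilon\le\gamma$.

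In both cases, $\|A^{(r)}p^\star-b^{(r)}\|_2^2<\gamma$ for every active rule. By the definition of $\gamma$, the active set $C$ is consistent, so its size is at most $M$. On the other hand, (7) and (8) give
$$\frac1{|\operatorname{supp}w^\star|}\le\frac\epsilon\mu\le\frac1M+\frac1{M^2}.$$
Thus $|\operatorname{supp}w^\star|\ge M^2/(M+1)>M-1$. It follows that $C$ has size exactly $M$ and that all its components have positive weight. This is recovery.

If $\lambda_p=0$, then (8) forces equality throughout (7). Hence $w^\star=u_C$ and $p^\star$ realizes $C$. Every pair of this form has the same value $\tau+\mu/M$, and so is a solution. $\square$

*Proof of Theorem 4.* **Part (1).** Condition (6) holds, so $\theta_s\bar\nu<\tau$ by the proof of Thm. 1. Also $4s\epsilon\le4\mu\le\gamma$, so Thm. 3(a) applies.

For the converse, take two rules on two points, with masses $(1,0)$ and $(0,1)$. Here $\gamma=1/2$. Uniform $p$ and $w$ give the value $\tau+(1+\mu)/4$, which is less than $\tau+\mu/2$ when $\mu>1=2\gamma$. By (7), both rules are then active in every solution, and they are inconsistent.

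**Part (2).** We have $\mu\le\tau/2$, so $\eta_s\bar\nu\le(1-1/s)(1+1/s)\tau<\tau$. Also $4s^2\epsilon\le4s\mu\le\gamma$, so Thm. 3(b) applies.

For the converse, take $R(s,s,1)$. Every inconsistent set contains the fine rule and a coarse rule, so
$$\gamma\ge\min_{p_1}\max\{p_1^2,(1-p_1)^2\}=1/4.$$
For large $s$ and $\lambda_w\ge3/((4-5\alpha)s)$, we have $\lambda_w\beta_s\ge(3/2+o(1))s^{-2}$, so (11) holds. By Lemma 3, the active set is inconsistent.

**Part (3).** The inequality $\eta_s\bar\nu\le\tau$ is equivalent to $\alpha\ge\alpha_{\rm rec}(s,M)$, whatever the value of $\lambda_w$. If it holds, Thm. 3(b) gives recovery for all small $\lambda_w$. If it fails, Lemma 3 shows that the active set for $R(s,M,1)$ is inconsistent at every $\lambda_w>0$. Since $\alpha_{\rm rec}(s,s)\to2/3$, every $\alpha<2/3$ falls under the second case for large even $s=M$. $\square$

## 2 Proofs for the Solver

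*Proof of Proposition 1.* We reduce from maximum independent set, which is NP-hard [14]. We may assume that the graph has $N$ vertices, none of them isolated. The sample space consists of the vertices and one extra point. For each vertex $v$, take $J$ copies of a rule with three cells: $\{v\}$, the neighbors of $v$, and all remaining points. Their masses are $(1/N,\,0,\,1-1/N)$.

The rules of an independent set are realized by giving mass $1/N$ to each of its vertices and the remaining mass to the extra point. If $v$ and $v'$ are adjacent, then any $p$ has squared error at least $(p_v-1/N)^2$ on the rule of $v$ and at least $p_v^2$ on the rule of $v'$. Hence a set of rules is consistent exactly when its vertices are independent, and $\gamma\ge1/(4N^2)$.

In particular, $M$ is $3J$ times the independence number, so $\epsilon\le\mu/(3J)$. Choose $J=\lceil\max\{2\mu/\tau,\,16\mu N^2\}\rceil$, which is polynomial in $N$. Then $\bar\nu\le4\tau/3$ and $12\epsilon\le\gamma$. Since $\theta_3<3/4$, Thm. 3(a) applies. The active rules of any solution therefore identify a maximum independent set. $\square$

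*Proof of Proposition 2.* We have $G(p,w)\le F(p^0,u_{C_0})\le\tau+\mu/M_0+\lambda_p$. Lemma 1(c) thus gives $\nu\le\tau+2\mu/M_0+2\lambda_p$. The proof of Thm. 1(1) uses only this bound on the level, the optimality of $w$ for the given $p$, and $M_0\ge s$. It therefore applies unchanged. $\square$
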